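\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Counting Identity Gives a Short Proof of the Group-Based Coded MapReduce Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the theorem of Parrinello, Lampiris and Elia on the shuffling delay of $K$ cooperating nodes when the dataset can be cut into only a limited number of packets. The setting is a half-duplex wireless network at high SNR, with generic, perfectly known channels and equal-sized intermediate values. We derive the theorem from one observation: if each packet is mapped by at least $g$ nodes, then \emph{any} $g$ nodes can each receive \emph{any} missing value in the same time slot. Requests therefore need not be matched to one another, and the nodes can simply take turns. The original algorithm, in which one group transmits at a time, follows from the same observation. If nodes of different groups may transmit together, the argument also removes a divisibility condition, and it attains the full speedup $K\gamma$ with $ab$ packets when each node maps a fraction $\gamma=a/b$ of the data and $K\gamma$ is an integer.
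\end{abstract}

\section{Introduction}

In MapReduce \cite{DG}, a dataset is cut into $S$ equal packets $W_1,\dots,W_S$, which $K$ nodes process in three phases:
\begin{enumerate}
\item \emph{mapping}, in which each node turns every packet $W_s$ assigned to it into intermediate values $W_s^1,\dots,W_s^K$;
\item \emph{shuffling}, in which node $k$ obtains $W_s^k$ for every packet $W_s$ that it did not map;
\item \emph{reducing}, in which node $k$ computes its output from $W_1^k,\dots,W_S^k$.
\end{enumerate}
As in \cite{PLE}, there is one output per node, the $KS$ intermediate values have equal size, and $T_c$ is the time needed to send all of them over one interference-free link.

\subsection{Communication and subpacketization bottlenecks}

If each node maps a fraction $\gamma$ of the packets, then sending the missing values one by one takes time $(1-\gamma)T_c$. Coded MapReduce \cite{CMR} divides this time by $t=K\gamma$. Like the device-to-device (D2D) caching scheme of \cite{JCM}, it does so by splitting the data into $t\binom Kt$ pieces, which may be far more than the permitted number $S_{\max}$.

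The Group-based Coded MapReduce (GCMR) algorithm of Parrinello, Lampiris and Elia \cite{PLE}, which builds on \cite{LE}, lets groups of $L$ nodes map the same packets and transmit jointly. It needs $\frac tL\binom{K/L}{t/L}$ packets. When this is still too many, it is run on smaller batches of nodes in succession. Its proof matches requests through subsets of groups, so that zero-forcing removes the interference within a group and side information removes the rest.

\subsection{Earlier work and the present argument}

Combining zero-forcing with side information goes back at least to \cite{SMK,NMA}. For full-duplex nodes, Li, Chen and Wang \cite{LCW} obtained the speedup $\min\{2t,K\}$. Their converse compares the number of nodes that know a value with the number of receivers at which it must vanish. Peter, Namboodiri and Rajan \cite{PNR} made this comparison a defining condition of an array, and constructed such arrays with few packets, treating three ranges of parameters separately. These two works are the closest to ours, but their nodes transmit while receiving, which GCMR does not require. The half-duplex scheme of \cite{WHY} uses a subset-based assignment, further segmentation of the values, and interference alignment.

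We use the same comparison and the usual zero-forcing precoders. What we add is that, at the speedup claimed in \cite{PLE}, \emph{the comparison holds automatically}. If $\cA$ is the set of nodes that know a value and $\cR$ is the set of current receivers, then
\begin{equation}\label{eq:id}
|\cA\setminus\cR|-|\cR\setminus\cA|=|\cA|-|\cR|.
\end{equation}
The nodes in $\cA\setminus\cR$ are free to send the value, and those in $\cR\setminus\cA$ are the only receivers unable to subtract it. So there are enough transmitters whenever $|\cA|\ge|\cR|$, however the two sets overlap. Scheduling then amounts to cutting a list into equal blocks, in the spirit of McNaughton's wrap-around rule \cite{McN}.

\subsection{Channel model}

We use the fully connected D2D channel of \cite{PLE}. At any time some nodes transmit and others receive. A receiver $j$ observes
\[
y_j=\mathbf h_j^T\mathbf x+w_j,
\]
where $\mathbf x\in\mathbb C^K$ vanishes outside the transmitting set and has average power at most $P$, the vector $\mathbf h_j^T$ is row $j$ of the channel matrix $\mathbf H$, and $w_j$ is unit-power Gaussian noise. The active nodes know the channel.

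The channel is \emph{generic}: the submatrix $\mathbf H_{\cB,\cT}$ with rows $\cB$ and columns $\cT$ is invertible whenever $\cB$ and $\cT$ are disjoint and of equal size. This holds almost surely under independent continuous fading.

Delays are measured as $P\to\infty$, so a fixed nonzero gain on a link does not affect them. One intermediate value thus crosses an interference-free link in time $T_c/(KS)$, which we call a \emph{slot}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\cA_s$ for the set of nodes that map $W_s$. A \emph{request} of node $k$ is a value $W_s^k$ with $k\notin\cA_s$. Throughout, $K/L$ and $K\gamma/L$ are positive integers, as in \cite{PLE}. We take $\gamma<1$, since otherwise nothing needs to be shuffled.

\section{Main result}

Let $\bar K$ be the largest integer not exceeding $K$ for which
\[
n=\bar K/L \quad\text{and}\quad r=\bar K\gamma/L
\]
are positive integers with $r\binom nr\le S_{\max}$. The statement in \cite{PLE} presupposes that such an integer exists, and so do we. The shuffle of \cite{PLE} runs through $K/\bar K$ batches of $\bar K$ nodes, so it is defined when $\bar K$ divides $K$.

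\begin{theorem}\label{thm}
With the GCMR assignment, which uses groups of $L$ nodes and at most $S_{\max}$ equal packets, the shuffling delay
\[
T_{\mathrm{com}}=\frac{1-\gamma}{\bar t_L}\,T_c,\qquad \bar t_L=\gamma\bar K,
\]
is achieved
\begin{enumerate}
\item[(a)] by serving the nodes in round-robin order, whether or not $\bar K$ divides $K$, with transmitters drawn from any groups;
\item[(b)] by the GCMR shuffle itself, with one group transmitting at a time, whenever that shuffle is defined.
\end{enumerate}
\end{theorem}

Part (b) is Theorem~1 of \cite{PLE}. Both parts are proved in Section~\ref{sec:scheme}, without using any result of the works cited above. The same proof gives the following, in which the speedup no longer depends on $S_{\max}$.

\begin{corollary}\label{cor}
Let $\gamma=a/b$ in lowest terms. If transmitters may be drawn from any groups, then the delay $\frac{1-\gamma}{K\gamma}T_c$ is achievable with $ab$ packets. This number is at most $S_{\max}$ whenever $\bar K$ exists.
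\end{corollary}

\section{Description of scheme}\label{sec:scheme}

\subsection{Dataset assignment and map phases}

The GCMR assignment labels the $K/L$ groups cyclically by $1,\dots,n$. It has $S=r\binom nr$ packets, indexed by the pairs $(\tau,\sigma)$ with $\sigma\in\tau\subset[n]$ and $|\tau|=r$. A node maps packet $(\tau,\sigma)$ if the label of its group lies in $\tau$.

Put $g=rL=\bar t_L$. Each label lies in a fraction $r/n=\gamma$ of the sets $\tau$, and each label is carried by at least $L$ nodes. Hence
\begin{equation}\label{eq:prop}
\begin{gathered}
\text{each node has $(1-\gamma)S$ requests,}\\
\text{and $|\cA_s|\ge g$ for every packet $W_s$.}
\end{gathered}
\end{equation}

\subsection{Shuffle phase}

\begin{lemma}\label{lem}
Under any assignment with $|\cA_s|\ge g$ for all $s$, any $g$ requests of distinct nodes can be delivered in one slot.
\end{lemma}

\begin{proof}
Let $\cR$ be the set of these nodes. Let $k\in\cR$ request $W^k_{s_k}$, and let $X_k$ be the channel codeword of this value, of power at most $P$.

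\emph{Transmission.} Put $\cB_k=\cR\setminus\cA_{s_k}$, so that $k\in\cB_k$. By \eqref{eq:id} there is a set $\cT_k\subseteq\cA_{s_k}\setminus\cR$ with $|\cT_k|=|\cB_k|$; choose any. Since $\mathbf H_{\cB_k,\cT_k}$ is invertible, some vector $\mathbf v_k$ supported on $\cT_k$ satisfies
\[
\mathbf h_k^T\mathbf v_k=1,\qquad
\mathbf h_j^T\mathbf v_k=0\quad\text{for } j\in\cB_k\setminus\{k\}.
\]
The nodes send
\begin{equation}\label{eq:tx}
\mathbf x=c\sum_{k\in\cR}\mathbf v_kX_k,
\end{equation}
where $c=1/\sum_k\|\mathbf v_k\|$ meets the power constraint and does not depend on $P$. Only nodes that know $X_k$ send it, and no node of $\cR$ transmits.

\emph{Decoding.} Fix $j\in\cR$ and consider a term $k\ne j$ of \eqref{eq:tx}. If $j\in\cB_k$, this term vanishes at $j$. Otherwise $j$ has mapped $W_{s_k}$ and subtracts the term. Node $j$ is left with $cX_j+w_j$, which is an interference-free link.
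\end{proof}

It remains to partition the requests into slots, each with $g$ requests of distinct nodes. By the lemma, any such partition will do.

\paragraph{Round-robin order}
Write the list $1,\dots,K$ out $(1-\gamma)S$ times and cut it into consecutive blocks of length $g$. Nothing is left over, because
\[
\frac{K(1-\gamma)S}{g}=\Big(\frac KL-\frac{K\gamma}L\Big)\binom nr
\]
is an integer. The nodes of a block are distinct, as $g\le K$. Each block is a slot, in which each of its nodes receives any one of its outstanding requests.

\paragraph{GCMR order}
If $\bar K$ divides $K$, the groups form batches with one group of each label. Within a batch, following \cite{PLE}, let a node with label $i\notin\tau$ receive its value of packet $(\tau,\sigma)$ in a slot named $(\tau\cup\{i\},\sigma)$. Slot $(\cQ,\sigma)$ then holds exactly one request from each of the $rL=g$ nodes with a label $i\in\cQ\setminus\{\sigma\}$, namely the one for packet $(\cQ\setminus\{i\},\sigma)$. Here $\cB_k$ is the group of $k$, so every $\cT_k$ can be taken to be the group labelled $\sigma$. With this choice only that group transmits, and \eqref{eq:tx} is the signal of \cite[Sec.~III-C]{PLE}, up to the factor $c$. As there, only the $L\times L$ channels between groups are inverted.

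\subsection{Reduce phase and calculation of shuffling delay}

In either order every request is delivered once, so each node can compute its output. There are $K(1-\gamma)S$ requests and each slot serves $g$ of them. Therefore
\begin{equation}\label{eq:delay}
T_{\mathrm{com}}=\frac{K(1-\gamma)S}{g}\cdot\frac{T_c}{KS}=\frac{1-\gamma}{g}\,T_c .
\end{equation}
This proves Theorem~\ref{thm}.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $S=ab$. Write the list of packets out $K\gamma/L$ times, cut it into $K/L$ consecutive blocks of length $\gamma S=a^2$, and assign one block to each group. No block repeats a packet, so \eqref{eq:prop} holds with $g=K\gamma$. Since $K(1-\gamma)S/g=b(b-a)$ is an integer, the round-robin order and \eqref{eq:delay} apply unchanged. Finally, $r/n=a/b$ and $0<r<n$ give $ab\le rn\le r\binom nr\le S_{\max}$.
\end{proof}

\subsection{Extension to the wired setting}

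Apart from the power constraint, Lemma~\ref{lem} uses only the linearity of the channel and the invertibility of the matrices $\mathbf H_{\cB_k,\cT_k}$. With $c=1$ and no noise, it therefore holds in a linearly network-coded wired system whose corresponding transfer matrices are invertible. For the GCMR order, this is the hypothesis made in \cite{PLE}.

\subsection{Example of the scheme}

Let $K=5$, $\gamma=3/5$ and $L=1$, for which GCMR needs $3\binom53=30$ packets. Corollary~\ref{cor} uses $15$, assigned as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$s$ & 1--3 & 4--6 & 7--9 & 10--12 & 13--15\\ \hline
$\cA_s$ & 1,2,4 & 1,3,4 & 1,3,5 & 2,3,5 & 2,4,5
\end{tabular}
\end{center}
The receiving sets are $123$, $451$, $234$, $512$ and $345$, each used twice. Suppose that in the first slot nodes $1,2,3$ ask for $W^1_{10}$, $W^2_4$ and $W^3_{13}$. Up to the factor $c$, nodes $4$ and $5$ send
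\[
\begin{bmatrix}x_4\\x_5\end{bmatrix}
=\begin{bmatrix}X_2/h_{24}\\X_1/h_{15}\end{bmatrix}
+\begin{bmatrix}h_{14}&h_{15}\\h_{34}&h_{35}\end{bmatrix}^{-1}
\begin{bmatrix}0\\X_3\end{bmatrix}.
\]
Node $1$ knows $X_2$ and does not hear $X_3$. Nodes $2$ and $3$ each know both of their interfering terms. The ten slots take time $\frac{10}{75}T_c$, which is a third of the uncoded delay $\frac25T_c$.

\section{Conclusion}

The delay formula of \cite{PLE} follows from the identity \eqref{eq:id} and a count of the requests.

\subsection{What the proof dispenses with}

Decodability is proved once, for arbitrary requests, without reference to groups, subsets or arrays. The round-robin order then reaches the stated delay from \eqref{eq:prop} and one integrality check. It needs no matching of requests, no batches, and no separate treatment of $\bar K=K$ and $\bar K<K$. The slot names of \cite{PLE} enter only in identifying that particular algorithm as one of the orders covered by Lemma~\ref{lem}.

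\subsection{Overhead of node cooperation}

The two orders have the same delay but differ in the coordination they need. The round-robin order may activate as many as $K-g$ transmitters, and it may require channel knowledge at the transmitters even when $L=1$. The GCMR order activates only $L$. This is the benefit of the subset structure, and we do not claim it for part (a) of the theorem or for the corollary.

\end{document}
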